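# A Short Proof of the Sample Complexity Bounds for Density-Dependent Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In density-dependent group testing, a pool whose fraction of defectives is $\rho$ tests positive with probability $f(\rho)$. Morjaria, Bulusu, Gandikota and Jaggi (2025) determined, up to constant or logarithmic factors, how many non-adaptive tests are needed when $f(\rho)-f(0)$ grows like $\rho^\alpha$. We give a short, self-contained proof of one theorem that contains all eight of their sample complexity theorems. The lower bound compares the test outcomes with independent coin flips. The upper bound uses a single algorithm, whose analysis is a comparison of two fractions followed by a Chernoff bound. The same argument closes their logarithmic gap for $f(0)=0$, $\alpha<1$, and their polynomial gap for tests that are not purely density-dependent.

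## 1 INTRODUCTION

Group testing seeks the roughly $k$ defectives among $n$ items by running binary tests on pools of items. In the model of Dorfman (1943), one defective is enough to make a pool positive; Aldridge et al. (2019) survey the resulting theory. A physical test, however, may miss a sample that has been heavily diluted.

Models of such effects include those of Hwang (1976), Damaschke (2006) and Gerbner et al. (2013). Cheng et al. (2023) allow the probability of a positive outcome to be any monotone function of the number of defectives in the pool. Morjaria et al. (2025), cited below as MBGJ, make it a function of their density. MBGJ prove that the number of tests is about $k(n/k)^{\min(\alpha,1)}$ when $f(0)=0$, and about $k(n/k)^{\min(2\alpha,1)}$ when $f(0)>0$, up to a logarithmic factor. Their Theorems 1–8 give bounds of this kind for several classes of test functions.

Theirs is the only proof of these bounds that we know. It uses two separate converses and two algorithms. Its main algorithm compares each item's rate of positive tests with a threshold computed from $f$. The analysis therefore has to control the pool sizes and the number of tests per item, and to estimate two positivity probabilities and their difference. For general $f$ this is done through a quantitative Poisson approximation.

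**Our Contributions:** We replace these steps by two lemmas, one for each bound. The main observation is that the positivity probabilities need not be estimated. If pools have size at most $n/(2d)$, where $d$ is the number of defectives, then a defective item's excess positivity over $f(0)$ is at least twice that of any other, non-defective item. This holds for every monotone $f$. The items then fall into two clusters, which the decoder can separate without knowing $f$.

Theorem 1 below implies Theorems 1–8 of MBGJ and strengthens several of their lower bounds. Its only outside ingredients are Jensen's inequality, the log-sum inequality and the Chernoff bound. We do not use or revisit the approximation results in Section 6 of MBGJ.

## 2 MODEL DESIGN

We work in the model of MBGJ. Logarithms are natural.

**Definition 1 (Defective Set).** Each item of $\mathcal N=\{1,\dots,n\}$ belongs to the defective set $\mathcal K$ independently with probability $p=k/n$.

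**Definition 2 (Test Function).** A pool of $g\ge1$ items, $\ell$ of them defective, is positive with probability $f(\ell,g)$. The function $f$ is fixed, is non-decreasing in $\ell$, and has $f(0,g)=a_0<1$ for all $g$. It is *density-dependent* if it is a non-decreasing function of $\rho=\ell/g\in[0,1]$, and we then write $f(\rho)$.

**Definition 3 (Non-Adaptive Scheme).** A scheme chooses non-empty pools $G_1,\dots,G_T\subseteq\mathcal N$, possibly at random but independently of $\mathcal K$. Given $\mathcal K$ and the pools, the outcomes $Y_1,\dots,Y_T\in\{0,1\}$ are independent. A decoder maps the pools and outcomes to an estimate $\hat{\mathcal K}$. The error probability is $\Pr(\hat{\mathcal K}\ne\mathcal K)$.

Writing $\varepsilon$ for the permitted error probability, we assume
$$
k\le n/3,\qquad 4e^{-k/12}\le\varepsilon\le1-4e^{-k/12}. \tag{1}
$$
MBGJ take $k=n^\theta$ with $\theta\in(0,1)$ fixed and $n$ large. In that regime (1) holds for every fixed $\varepsilon\in(0,1)$, and also for polynomially small $\varepsilon$. Their statements leave the range of $\varepsilon$ implicit, but some restriction is necessary (Appendix D).

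## 3 ALGORITHM DEFINITION

**Algorithm 1 (Fixed-Size Pools + Midrange Decoding).**

**Encoder:** Draw $G_1,\dots,G_T$ independently and uniformly from the $g$-element subsets of $\mathcal N$.

**Decoder:** Let the *score* $S_i$ be the number of positive tests containing item $i$. Output
$$
\hat{\mathcal K}=\Big\{i:\ S_i>\tfrac12\big(\max_jS_j+\min_jS_j\big)\Big\}.
$$

Decoding takes $O(n+gT)$ operations, and hence $O(nT)$.

## 4 OVERVIEW OF TECHNIQUES

| Regime | Lower bound, MBGJ | Lower bound, here | Upper bound, both |
|---|---|---|---|
| $a_0=0,\ \alpha<1$ | $k(n/k)^\alpha$ | $k(n/k)^\alpha\ln n$ | $k(n/k)^\alpha\ln n$ |
| $a_0=0,\ \alpha\ge1$ | $n$ | $n$ | $n\ln n$ |
| $a_0>0,\ \alpha<\frac12$ | $k(n/k)^{2\alpha}\ln n$ | $k(n/k)^{2\alpha}\ln n$ | $k(n/k)^{2\alpha}\ln n$ |
| $a_0>0,\ \alpha\ge\frac12$ | $n\ln n$ | $n\ln n$ | $n\ln n$ |

Table 1: Orders of the bounds on $T$ when $f(\rho)-a_0\asymp\rho^\alpha$, for fixed $\theta$ and $\varepsilon$.

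▶ **Lower bound.** A decoder fed independent $\mathrm{Bern}(r)$ bits almost never finds $\mathcal K$. The outcomes of a successful scheme must therefore be far from such bits in relative entropy. Each regime then needs only a choice of $r$.

This form of Fano's method is standard; see Han and Verdú (1994) and Gerchinovitz et al. (2020). The quadratic bound used when $a_0>0$ is in the spirit of the mean–variance converse of Cheng et al. (2023). The moment bound (5) also appears in MBGJ.

▶ **Upper bound.** With $\mathcal K$ fixed, each score is exactly binomial, and by symmetry there are only two means. Pools without defectives contribute nothing above the baseline $a_0$. Given any positive number of defectives in a pool, a particular defective is at least twice as likely to be present as a particular non-defective. This separates the two means.

Scoring items by their positive tests is an old idea. It underlies NCOMP (Chan et al., 2011), the decoders of Cheng et al. and MBGJ, and the basic thresholding step of Coja-Oghlan et al. (2026). Scarlett and Cevher (2018) trace item-by-item decoding to Malyutov and Mateev, and point to earlier decoders that do not know the noise law. Reading the threshold from the scores is akin to the Largest Gaps algorithm of Channarond et al. (2012) for block models.

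## 5 MAIN RESULTS

### 5.1 GENERAL TEST FUNCTIONS

**Theorem 1.** *Assume (1). Let $f$ be a test function, let $\alpha>0$, and put*
$$
\gamma=\begin{cases}\min(\alpha,1),&a_0=0,\\ \min(2\alpha,1),&a_0>0.\end{cases}
$$

**1a Lower bound:** *Suppose that, for some $C>0$,*
$$
f(\ell,g)\le a_0+C(\ell/g)^\alpha\quad\text{for all }\ell,g. \tag{H1}
$$
*Then every non-adaptive scheme with error probability at most $\varepsilon$ has*
$$
T\ge\begin{cases}c_1(1-\varepsilon)\,n,&\text{if }a_0=0\text{ and }\alpha\ge1,\\[2pt] c_1(1-\varepsilon)\,k\,(n/k)^\gamma\ln(n/k),&\text{otherwise.}\end{cases}
$$

**1b Upper bound:** *Suppose that, for some $c\in(0,1]$,*
$$
f(1,g)\ge a_0+c\,g^{-\alpha}\quad\text{for all }g. \tag{H2}
$$
*Then Algorithm 1 has error probability at most $\varepsilon$ for a suitable pool size $g$ and some*
$$
T\le c_2\,k\,(n/k)^\gamma\ln(n/\varepsilon).
$$

*The positive constants $c_1,c_2$ depend only on $f$ and $\alpha$.*

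The proofs are in Appendices B and C. The exceptional case in 1a is necessary: for $f(\rho)=\rho^\alpha$, testing each item once recovers $\mathcal K$.

### 5.2 POWER SERIES AND OTHER TEST FUNCTIONS

Following MBGJ, let $\mathcal A(\alpha)$ consist of the functions $h:[0,1]\to[0,1]$ of the form $h(\rho)=\sum_{j\ge0}b_j\rho^{j\alpha}$, with $b_1>0$ and $B=\sum_j|b_j|<\infty$.

**Corollary 2.** *In (i) and (ii), let $f$ be density-dependent and let $h\in\mathcal A(\alpha)$ satisfy $h(0)=f(0)$.*

*(i) If $f\le h$ on $[0,1]$, then the bound of Theorem 1a holds.*

*(ii) If $f\ge h$ on some interval $(0,\rho_0]$, then the bound of Theorem 1b holds.*

*(iii) If $f(\ell,g)=a_0+a_1\ell^\alpha/g^\beta$ with $a_1>0$, $\beta>0$ and $0\le\alpha\le\beta$ (reading $0^0$ as $0$), then both bounds hold with $\beta$ in place of $\alpha$.*

*Proof.* On $[0,1]$ we have
$$
b_1\rho^\alpha-B\rho^{2\alpha}\le h(\rho)-h(0)\le B\rho^\alpha .
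$$
In (i), the right inequality gives (H1). In (ii), decrease $\rho_0$ until $B\rho_0^\alpha\le b_1/2$. Monotonicity and the left inequality give
$$
f(1/g)\ge f(\rho_0/g)\ge a_0+\tfrac12b_1\rho_0^\alpha\,g^{-\alpha}.
$$
So (H2) holds with $c=\inf_g g^\alpha(f(1/g)-a_0)>0$, which depends only on $f$ and $\alpha$. In (iii), $\ell^\alpha\le\ell^\beta$ for every integer $\ell\ge0$, with equality at $\ell=1$. So (H1) and (H2) hold with exponent $\beta$ and $C=c=a_1$. ∎

The results of MBGJ follow:

- Their Theorems 1–4 are (i) and (ii) with $h=f$.
- Their Theorems 5–6, on sandwiched functions, are contained in (i) and (ii).
- Their Theorems 7–8 are contained in (iii). Their lower bounds there have the smaller exponent $\alpha$, while their upper bounds have $\beta$.

For $a_0>0$, MBGJ write the logarithm in the lower bound as $\log n$ in their Section 5 and as $\log(n/k)$ in Appendix C.3, where it is proved. These differ by the fixed factor $1-\theta$.

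## A PREREQUISITES

Write $D(P\|Q)$ for relative entropy. For numbers $x,r$, write
$$
D(x\|r)=x\ln\frac xr+(1-x)\ln\frac{1-x}{1-r}.
$$
We use two textbook facts.

**Log-sum inequality** (Cover and Thomas, 2006, Theorem 2.7.1). For laws $P,Q$ on a finite set and any event $A$, we have $D(P\|Q)\ge D(P(A)\|Q(A))$. Since $(1-x)\ln\frac{1-x}{1-r}\ge(1-x)\ln(1-x)\ge-x$, it follows that
$$
D(P\|Q)\ge P(A)\Big(\ln\frac{P(A)}{Q(A)}-1\Big). \tag{2}
$$

**Chernoff bound** (Janson et al., 2000, Theorem 2.1). A binomial variable $S$ satisfies $\Pr(|S-\mathbb ES|\ge s)\le2\exp\big(-s^2/(2\mathbb ES+2s/3)\big)$ for $s>0$. In particular,
$$
\Pr(|S-\mathbb ES|\ge s)\le2e^{-s^2/(3M)}\qquad\text{if }\mathbb ES\le M\text{ and }0<s\le M. \tag{3}
$$

Call a set *typical* if its size lies strictly between $k/2$ and $3k/2$. By (3) and (1),
$$
\Pr(\mathcal K\text{ is not typical})\le2e^{-k/12}\le\tfrac12\min(\varepsilon,1-\varepsilon). \tag{4}
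$$
Note also that (1) forces $k\ge24$ and $\ln(1/p)\ge1$.

## B ANALYSIS OF LOWER BOUNDS

Fixing the best value of the scheme's internal randomness, we may assume that the pools and the decoder are deterministic. Let $F_t=f(|G_t\cap\mathcal K|,|G_t|)$ be the probability, given $\mathcal K$, that test $t$ is positive.

**Lemma 3.** *If the error probability is at most $\varepsilon$, then for every $r\in(0,1)$,*
$$
\sum_{t=1}^T\mathbb E\,D(F_t\|r)\ \ge\ \frac{1-\varepsilon}{8}\,k\ln\frac1p .
$$

*Proof.* Let $P$ be the law of $(\mathcal K,Y_1,\dots,Y_T)$. Under $Q$, let $\mathcal K$ have the same law, but let the $Y_t$ be i.i.d. $\mathrm{Bern}(r)$ and independent of $\mathcal K$. Given $\mathcal K$, both laws are products, so the left side equals $D(P\|Q)$.

Let $A$ be the event that $\mathcal K$ is typical and $\hat{\mathcal K}=\mathcal K$. By (4) and (1), $P(A)\ge(1-\varepsilon)/2\ge e^{-k/12}$. Under $Q$ the estimate is independent of $\mathcal K$, and each typical set has prior probability at most $p^{k/2}$. Hence $Q(A)\le p^{k/2}$. By (2),
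$$
D(P\|Q)\ge P(A)\Big(\frac k2\ln\frac1p-\frac k{12}-1\Big)\ge\frac{1-\varepsilon}2\cdot\frac k4\ln\frac1p .\qquad∎
$$

*Proof of Theorem 1a.* Fix a test, and let $F$ be its positivity probability and $\rho$ its density. Whatever the pool, $\rho\in[0,1]$ and $\mathbb E\rho=p$. Thus
$$
\mathbb E\rho^{\,b}\le p^{\min(b,1)}\qquad(b>0), \tag{5}
$$
by Jensen's inequality if $b\le1$, and because $\rho^b\le\rho$ otherwise.

*Case $a_0>0$.* Take $r=a_0$. The inequality $\ln z\le z-1$ gives $D(x\|r)\le(x-r)^2/(r(1-r))$. Since $0\le F-a_0\le C\rho^\alpha$, (5) yields
$$
\mathbb E\,D(F\|r)\le\frac{C^2}{a_0(1-a_0)}\,p^\gamma .
$$

*Case $a_0=0$.* Take $r=p^\gamma/2$. As $\ln\frac1{1-r}\le2r$, we have $D(F\|r)\le F\ln(F/r)+p^\gamma$.

- If $\alpha\ge1$, then $F\le1$ and $\mathbb EF\le Cp$, so
$$
\mathbb E\,D(F\|r)\le Cp\ln(2/p)+p\le(2C+1)\,p\ln(1/p).
$$
- If $\alpha<1$, put $Z=F/r\le2C(\rho/p)^\alpha$, so that $\mathbb EZ^{1/\alpha}\le(2C)^{1/\alpha}$. The inequality $\ln z\le z^b/b$ with $b=(1-\alpha)/\alpha$ gives $Z\ln Z\le\frac\alpha{1-\alpha}Z^{1/\alpha}$. Hence
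$$
\mathbb E\,D(F\|r)\le r\,\mathbb E[Z\ln Z]+p^\gamma\le\Big(\frac{\alpha(2C)^{1/\alpha}}{1-\alpha}+1\Big)p^\gamma .
$$

Each term in Lemma 3 is therefore $O(p\ln(1/p))$ if $a_0=0$ and $\alpha\ge1$, and $O(p^\gamma)$ otherwise. Dividing gives the two stated bounds on $T$. ∎

## C ANALYSIS OF UPPER BOUNDS

**Lemma 4.** *Fix a defective set of size $d$, where $1\le d\le n/(2g)$, and suppose $\delta=f(1,g)-a_0>0$. Then Algorithm 1 fails with probability at most*
$$
2n\exp\Big(-\frac{Tg}{192\,n}\cdot\frac{\delta^2}{a_0+\delta}\Big).
$$

*Proof.* Consider one test, with pool $G$ and outcome $Y$, and let $L=|G\cap\mathcal K|$. By symmetry, $\Pr(Y=1\mid i\in G)$ has one value $a_0+u$ for all $i\in\mathcal K$ and one value $a_0+v$ for all $i\notin\mathcal K$. Monotonicity gives $u\ge\delta$. By Bayes' rule,
$$
\Pr(Y=1\mid i\in G)-a_0=\sum_{\ell\ge1}\big(f(\ell,g)-a_0\big)\Pr(L=\ell)\,\frac{\Pr(i\in G\mid L=\ell)}{g/n},
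$$
where the sum runs over the possible positive values of $L$. For such $\ell$ we have $2gd\le n\le\ell n$, so
$$
\Pr(i\in G\mid L=\ell)=
\begin{cases}
\dfrac{\ell}{d}\ \ge\ \dfrac{2g}{n},&i\in\mathcal K,\\[8pt]
\dfrac{g-\ell}{n-d}\ \le\ \dfrac gn,&i\notin\mathcal K.
\end{cases}
$$
All terms of the sum are non-negative, and comparing them one by one gives $v\le u/2$.

Put $m=Tg/n$. The tests are i.i.d., so $S_i$ is binomial, with mean $M_+=m(a_0+u)$ if $i\in\mathcal K$ and $M_-=m(a_0+v)$ otherwise. Let $s=(M_+-M_-)/4\ge mu/8$. By (3) with $M=M_+$ and a union bound, some score is at distance $s$ or more from its mean with probability at most
$$
2n\exp\Big(-\frac m{192}\cdot\frac{u^2}{a_0+u}\Big).
$$
This is at most the stated bound, because $u^2/(a_0+u)$ increases with $u$.

Suppose that no score deviates this much. Both kinds of item exist, so the largest score is within $s$ of $M_+$ and the smallest is within $s$ of $M_-$. The decoder's threshold is then within $s$ of $(M_++M_-)/2$, that is, between $M_-+s$ and $M_+-s$. Every non-defective scores below this interval and every defective above it. Hence $\hat{\mathcal K}=\mathcal K$. ∎

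*Proof of Theorem 1b.* Choose
$$
g=\begin{cases}\lfloor n/(3k)\rfloor,&\gamma<1,\\ 1,&\gamma=1,\end{cases}
\qquad
T=\Big\lceil\frac{192}{c^2}\,n\,g^{\gamma-1}\ln\frac{4n}{\varepsilon}\Big\rceil .
$$
By (H2), the ratio $\delta^2/(a_0+\delta)$ equals $\delta\ge cg^{-\alpha}$ if $a_0=0$, and is at least $\delta^2\ge c^2g^{-2\alpha}$ if $a_0>0$. Since $c\le1$, and $g=1$ whenever $\gamma=1$, the ratio is always at least $c^2g^{-\gamma}$.

A typical $\mathcal K$ has $1\le|\mathcal K|\le3k/2\le n/(2g)$. For each such set, Lemma 4 bounds the failure probability by $\varepsilon/2$. By (4), the total error probability is at most $\varepsilon$.

Finally, $ng^{\gamma-1}\le6k(n/k)^\gamma$. This is immediate if $\gamma=1$, and follows from $g\ge n/(6k)$ if $\gamma<1$. So $T$ has the stated size. ∎

## D THE RANGE OF THE ERROR PROBABILITY

This appendix is not needed for the proofs. It shows that neither bound can hold uniformly over all $\varepsilon\in(0,1)$.

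The lower bound fails when $1-\varepsilon\le(1-p)^n$, since one can then run no tests and output the empty set.

For the upper bound, take $f(\rho)=\frac14+\frac12\rho^\alpha$ with $\alpha<\frac12$, and any scheme, which we may assume deterministic. By averaging, some item $i$ has $\sum_{t:\,i\in G_t}1/|G_t|\le T/n$. Changing $\mathcal K$ from $\mathcal N$ to $\mathcal N\setminus\{i\}$ alters the positivity probability of a pool of size $g$ containing $i$ by at most $1/(2g)$. Both outcomes have probability at least $\frac14$, so their probabilities change by a factor of at most $e^{2/g}$. The probability of any outcome vector thus changes by a factor of at most $e^{2T/n}$.

Both sets have prior probability at least $p^n$, and on each outcome vector the decoder is wrong for at least one of them. The error probability is therefore at least $p^ne^{-2T/n}$. For $\varepsilon\le p^{2n}$ this forces $T\ge\frac n4\ln(1/\varepsilon)$, which exceeds any constant multiple of $k(n/k)^{2\alpha}\ln(n/\varepsilon)$ once $n/k$ is large.
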